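\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]

\title{\bf Proportional integral control of distribution networks with
storage bounds, flow bounds and unknown constant in/outflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a distribution network with a strictly convex $C^2$ energy at each
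vertex, a lower and an optional upper bound on each storage, an interval
constraint on each flow, and unknown constant in/outflows of zero sum. We
correct the proportional term of a saturated PI controller whose integral time
is the same on all edges. The correction is either a local barrier, for interior
initial states, or a multiplier acting only on the bounds, for all admissible
initial states. The closed loop respects all constraints whenever some input can
do so. Under a strict cut condition the flows converge, and the storage tends to
the admissible state of least energy with the same total. This is the consensus
state whenever consensus is admissible. The condition is necessary if an
interior consensus state exists. A variant gives convergence of the storage for
general gains.
\end{abstract}

\section{INTRODUCTION}

A distribution network stores a commodity at the vertices of a directed graph
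and moves it along the edges. Proportional-integral (PI) controllers on the
edges can equalize the outputs of the vertices despite unknown constant
in/outflows, even if the flows saturate \cite{WS13,WSarb,WSgraph}. Their
transients overshoot, however, and may draw more from a reservoir than it holds.

Wei and van der Schaft \cite{WS} address this by throttling the edges that leave
empty vertices. Their convergence theorem has four restrictions. There are no
in/outflows, although these are the reason for using integral action. There are
no upper storage bounds. There are no given flow bounds (that extension is
announced without proof). Finally, each lower bound must be the minimizer of the
energy of its vertex, so that all empty vertices have the same output.

We remove all four restrictions. Throttling cannot achieve this
(Example~\ref{ex:throttle}), so we modify the PI controller differently. Our
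main result, Theorem~\ref{thm:main}, concerns constant in/outflows of zero sum
and a common integral time. It gives a unique trajectory within the constraints
under the cut condition that every controller needs. If the cut inequalities are
strict, the storage converges to the constrained minimizer of the energy and the
flow converges to an explicit limit, exponentially under nondegeneracy
conditions. For interior initial states the control law is locally Lipschitz,
solves no optimization problem, and uses on each edge only one integrator and
the two adjacent storages. Theorem~\ref{thm:general} treats the general gains
and controller Hamiltonians of \cite{WS}, with existence of solutions and
convergence of the storage, but without uniqueness or a rate.

The closest other work is the following. Trip, Scholten and De Persis
\cite{Trip} obtain exact regulation under flow and input constraints in a model
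with controlled sources; their Remark~4 leaves nonnegativity of the storage
under unknown disturbances open. Blanchini, Miani and Ukovich \cite{BMU} steer a
network with storage and flow constraints and unknown demand to a prescribed
target by discontinuous feedback. Bari\'c and Borrelli \cite{BB} treat averaging
under both kinds of constraints. Bauso et al.\ \cite{Bauso} show that saturated
proportional control produces the flow of minimum norm, with a residual storage
error. Como, Lovisari and Savla \cite{CLS} show that monotone routing avoids
buffer overflow under strict cut conditions, at an equilibrium that depends on
the inflows. We know of no earlier distributed PI result that combines exact
agreement, unknown in/outflows, and hard bounds on both storage and flows.

Several of our tools are borrowed. The Lyapunov function adapts the one in
\cite{WS13,WSarb}. Uniqueness rests on an $\ell^1$ estimate of the kind used in
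\cite{CLS}, where barrier-like policies and cut arguments also appear. Our
correction acts as a singular form of Hessian-driven damping \cite{AABR}, and
the use of a Bregman distance follows the analysis of barrier gradient flows
\cite{ABB}. Penalization and the monotonicity argument for passing to the limit
are classical \cite{Brezis}.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model,
and Section~\ref{sec:review} recalls what is known under constraints. The
problem is posed in Section~\ref{sec:problem} and the controllers are defined in
Section~\ref{sec:design}. Section~\ref{sec:stab} contains the theorems and their
proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and notations}\label{sec:prelim}

Let $\mathcal G$ be a directed graph without self-loops, with vertex set
$\mathcal V$, $n\ge2$ vertices and $m$ edges. The column of its incidence matrix
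$B$ for an edge has $+1$ at the head and $-1$ at the tail. A \emph{cut} is a
nonempty proper subset $S\subset\mathcal V$. Its complement is $S^c$, its
indicator vector is $\one_S$, and $\one=\one_{\mathcal V}$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.
The letter $C$ denotes positive constants that do not depend on time. If
$\mathcal G$ is weakly connected, then $\ker B^T$ is spanned by $\one$, and so
\begin{equation}\label{eq:poincare}
 |u^Tq|\le C\,|u|\,|B^Tq|\qquad\text{for all }u,q\in\R^n\text{ with }\one^Tu=0 .
\end{equation}
Vector inequalities are componentwise, and $\sat(\cdot\,;a,b)$ clips each
component to $[a_i,b_i]$. We often use that the derivative of an absolutely
continuous function vanishes almost everywhere (a.e.) on each of its level sets.

\section{The network model and its PI controller}\label{sec:model}

The storage $x\in\R^n$, flow $\mu\in\R^m$, in/outflow $d\in\R^n$ and output $y$
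satisfy
\begin{equation}\label{eq:plant}
 \dot x=B\mu+d,\qquad y=\nabla H(x),\qquad H(x)=\sum_{i=1}^nH_i(x_i).
\end{equation}
Throughout, each $H_i\in C^2(\R)$ is strictly convex; $H_i''$ may have zeros. We
call $d$ \emph{balanced} if $\one^Td=0$, and $x$ an \emph{agreement state} if
$\nabla H(x)$ is a multiple of $\one$. The constraint sets are
\[
 X=\{x\in\R^n\mid a\le x\le b\},\qquad U=\{\mu\in\R^m\mid \mu^-\le\mu\le\mu^+\},
\]
where $-\infty<a_i<b_i\le\infty$ and $-\infty\le\mu_e^-<\mu_e^+\le\infty$. The
flow intervals need not contain zero.

Put $\sigma=\sat(\cdot\,;\mu^-,\mu^+)$. Given a diagonal matrix $R$ with entries
$r_e>0$ and a controller Hamiltonian $H_c\in C^1(\R^m)$, the nominal PI
controller is
\begin{equation}\label{eq:PI}
 \mu=\sigma(w),\qquad w=-RB^Ty-\nabla H_c(\eta),\qquad \dot\eta=B^Ty .
\end{equation}
On $\R^m$ we use the inner product $\langle f,g\rangle=f^TR^{-1}g$ with norm
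$\|\cdot\|$. In this norm $\sigma$ is the projection onto $U$. Hence, for all
$v,v'\in\R^m$ and $f\in U$,
\begin{equation}\label{eq:proj}
 \langle v-\sigma(v),f-\sigma(v)\rangle\le0,\qquad
 \|\sigma(v)-\sigma(v')\|^2\le\langle\sigma(v)-\sigma(v'),v-v'\rangle .
\end{equation}

\section{Review of results for constrained networks}\label{sec:review}

The largest net flow that the edges can deliver to a cut $S$ is
\[
 c(S)=\sup_{\mu\in U}\one_S^TB\mu
 =\sum_{e\text{ enters }S}\mu_e^+-\sum_{e\text{ leaves }S}\mu_e^-\in(-\infty,\infty].
\]

\begin{definition}
A vector $d$ satisfies the \emph{cut condition} if
\begin{equation}\label{eq:cut}
 -c(S)\le\one_S^Td\le c(S^c)\qquad\text{for every cut }S,
\end{equation}
and the \emph{strict cut condition} if all these inequalities are strict.
\end{definition}

For balanced $d$, the right inequality for $S$ is the left inequality for $S^c$.
Hoffman's theorem \cite{Hoffman} states that, for compact $U$ and balanced $d$,
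condition \eqref{eq:cut} holds exactly when $B\mu+d=0$ for some $\mu\in U$. It
follows that, for any $U$ and balanced $d$, the strict cut condition is
equivalent to
\begin{equation}\label{eq:ipc}
 \mathcal G\text{ is weakly connected, and }B\bar\mu+d=0\text{ for some }\bar\mu\in\inte U .
\end{equation}
Indeed, strictness gives $c(S)+c(S^c)>0$, so some edge crosses every cut. The
inequalities also persist when $U$ is replaced by a sufficiently large compact
box in $\inte U$, and Hoffman's theorem then gives $\bar\mu$. Conversely,
\eqref{eq:ipc} gives $c(S)>\one_S^TB\bar\mu=-\one_S^Td$.

Condition \eqref{eq:ipc} is a form of the interior point condition of
\cite{WSgraph}, which governs convergence to agreement when the storage is
unconstrained. For $U=\R^m$ and $d=0$ it reduces to weak connectedness.

With storage constraints, the main theorem of \cite{WS} assumes
\begin{equation}\label{eq:old}
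 d=0,\qquad U=\R^m,\qquad b_i=\infty,\qquad a_i=\arg\min H_i ,
\end{equation}
with $H$ and $H_c$ positive definite and radially unbounded. The flows out of
empty vertices are reduced according to a quadratic program. The theorem states
that $x\ge a$ is then preserved, and that the trajectories converge to agreement
with $B\nabla H_c(\eta)=0$ exactly when $\mathcal G$ is weakly connected.

\section{Maintaining storage bounds under in/outflows}\label{sec:problem}

\begin{exmp}[Hydraulic network]\label{ex:hyd}
Let tank $i$ have cross-section $A_i$, volume $b_i$, and its floor at elevation
$h_i$. Its water level is $y_i=h_i+x_i/A_i$, so $H_i=h_ix_i+x_i^2/(2A_i)$ and
$a_i=0$. Unequal floors, finite tanks, limited pumps and consumption each
violate \eqref{eq:old}. Shifting each $H_i$ to have its minimum at $a_i$ changes
the objective: it equalizes depths instead of levels.
\end{exmp}

\begin{exmp}[Throttling is not enough]\label{ex:throttle}
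Take one edge from vertex 1 to vertex 2, with $H_i=x_i^2/2$, $a=0$, $R=1$,
$H_c=\eta^2/2$, $U=\R$ and $d=(1,-1)$. If $x(0)=(1/2,0)$ and $\eta(0)=0$, then
$w(0)=1/2$. Every flow with $|\mu|\le|w|$ makes $x_2$ negative at once, whereas
$\mu\equiv1$ respects the bounds.
\end{exmp}

With general bounds, agreement may be incompatible with $X$. For balanced $d$
and $x(0)=x_0\in X$ we therefore take as target
\begin{equation}\label{eq:target}
 x^*=\arg\min\{H(x)\mid x\in X,\ \one^Tx=\one^Tx_0\}.
\end{equation}
The feasible set is compact and convex, so $x^*$ exists and is unique. If this
set contains an agreement state, that state is $x^*$, by convexity. This always
happens under \eqref{eq:old}. There either $x^*=a$, or some output at $x^*$ is
positive; in the latter case optimality excludes empty vertices and forces equal
outputs.

The problem is to achieve $x(t)\in X$, $\mu(t)\in U$ and $x(t)\to x^*$ by a
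control law whose definition does not involve $d$.

\begin{remark}\label{rem:cont}
If $x_0$ may lie on the boundary of $X$, continuous feedback cannot do this in
general. Take edges $e_1:2\to1$ and $e_2:3\to2$, with $U=[-1,1]^2$, and let
vertices 1 and 2 start at their lower bounds. Both $d=(-\frac34,\frac34,0)$ and
$d=(\frac34,-\frac32,\frac34)$ satisfy \eqref{eq:ipc}. For a flow that is
continuous at $t=0$, the first requires $\mu_1(0)\ge\frac34$ and the second
requires $\mu_1(0)\le-\frac12$. This is why we give two versions of the
controller.
\end{remark}

\section{The design of the correction term}\label{sec:design}

Fix $\kappa>0$ and take $H_c=\frac\kappa2\eta^TR\eta$, so that all edges have
integral time $1/\kappa$. We add a vertex signal $\lambda$ to the output
\emph{in the proportional term only}:
\begin{equation}\label{eq:ctrl}
 \mu=\sigma(v),\qquad v=-R(B^Tp+\kappa\eta),\qquad p=y+\lambda,\qquad\dot\eta=B^Ty .
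\end{equation}
Thus $v=w-RB^T\lambda$. The integrator still sees the true output, so the
correction does not displace agreement. The signal $\lambda$ acts only through
the flows, so the mass balance \eqref{eq:plant} remains exact. There are two
choices of $\lambda$, each with its own state domain $D$.

\medskip\noindent\textbf{Barrier law.}
Here $D=\inte X$ and $\lambda_i=\beta_i(x_i)$. The function
$\beta_i:(a_i,b_i)\to\R$ is locally Lipschitz and nondecreasing, tends to
$-\infty$ at $a_i$, and tends to $+\infty$ at $b_i$ if $b_i$ is finite. It may
vanish outside arbitrarily thin layers at the bounds. Each edge needs only its
own integrator and the storages at its two ends.

\medskip\noindent\textbf{Contact law.}
Here $D=X$ and $\lambda$ belongs to the normal cone
\[
 N(x)=\{\lambda\in\R^n\mid\lambda_i\ge0\text{ if }x_i>a_i,\quad
 \lambda_i\le0\text{ if }x_i<b_i\}.
\]
This is a set-valued law, like that of an ideal diode. It coincides with
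\eqref{eq:PI} in the interior of $X$.

\medskip
Along an absolutely continuous trajectory in $X$ we have $\dot x_i=0$ at a.e.\
time at which $x_i\in\{a_i,b_i\}$. For the contact law this gives
\begin{equation}\label{eq:orth}
 \lambda^T\dot x=0\quad\text{a.e.}
\end{equation}
As in \cite{WS}, the flow then solves an optimization problem. At a.e.\ time,
$\mu$ is the unique solution of
\begin{equation}\label{eq:QP}
 \min_{f\in U}\|f-w\|^2\quad\text{s.t.}\quad
 (Bf+d)_i\ge0\text{ if }x_i=a_i,\quad (Bf+d)_i\le0\text{ if }x_i=b_i .
\end{equation}
Indeed, $\mu$ is feasible, and for every feasible $f$, \eqref{eq:proj} and
\eqref{eq:orth} give
\[
 \langle w-\mu,f-\mu\rangle=\langle v-\mu,f-\mu\rangle+\lambda^T(Bf+d)\le0 .
\]
Computing the flow from \eqref{eq:QP} requires $d_i$ at the vertices that are on
a bound. Without this information the contact law can be approximated by the
local \emph{penalty law}
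\begin{equation}\label{eq:pen}
 \lambda=\big(x-\sat(x;a,b)\big)/\eps,\qquad\eps>0 ,
\end{equation}
as the proof of Proposition~\ref{prop:wp} shows.

For a general $H_c$ we use the contact law together with the standard
back-calculation form of the integrator:
\begin{equation}\label{eq:ctrl2}
 \mu=\sigma(v),\quad v=-RB^Tp-\nabla H_c(\eta),\quad p=y+\lambda,\quad
 \lambda\in N(x),\quad\dot\eta=-R^{-1}\big(\mu+\nabla H_c(\eta)\big).
\end{equation}
This reduces to \eqref{eq:PI} while no storage or flow constraint is active.

\section{Stability analysis}\label{sec:stab}

The contact law acts only on a null set of states, which Filippov's construction
disregards. We use the following notion instead.

\begin{definition}
A \emph{solution} of the closed loop consists of locally absolutely continuous
functions $x,\eta$ with $x(t)\in D$ for all $t$, and a measurable, locally
bounded function $\lambda$, which satisfy the closed-loop relations a.e. It is
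\emph{global} if it is defined on $[0,\infty)$.
\end{definition}

A global solution respects all constraints, so the first task is to prove that
one exists. In all proofs we may assume that $X$ is compact. Indeed, on a time
interval where the total storage $\one^Tx_0+\int_0^t\one^Td$ is bounded, $x\ge a$
implies $x\le K\one$ for some $K$. Replacing each infinite $b_i$ by $K+2$, and
modifying $\beta_i$ beyond $K+1$, does not change the solutions on that interval.

The next two lemmas will bound $\lambda$. The first says that a large gap in
$\lambda$ across a cut overrides both the nominal controller and the in/outflows.

\begin{lemma}\label{lem:gap}
For every $M>0$ there is $L>0$ with the following property. Let $|w|,|d|\le M$,
let $d$ satisfy \eqref{eq:cut}, and let $S$ be a cut with
$\lambda_j-\lambda_i\ge L$ for all $i\in S$, $j\in S^c$. Then
$\dot x=B\sigma(w-RB^T\lambda)+d$ satisfies
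$\one_S^T\dot x\ge0\ge\one_{S^c}^T\dot x$.
\end{lemma}

\begin{proof}
The argument of $\sigma_e$ is at least $r_eL-M$ if $e$ enters $S$, and at most
$M-r_eL$ if $e$ leaves $S$. For large $L$, the flow towards $S$ on each crossing
edge therefore equals its bound if that bound is finite, and is as large as we
wish otherwise. So $L$ can be chosen such that
$\one_S^TB\mu\ge\min\{c(S),nM\}$. By \eqref{eq:cut}, this minimum is at least
$-\one_S^Td$ and at least $\one_{S^c}^Td$. Since
$\one_{S^c}^TB=-\one_S^TB$, both claims follow.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $z:[0,T]\to\R^n$ be absolutely continuous and $\ell_1<\dots<\ell_n$. Assume
$z(0)\ge\ell_n\one$ and $\one^Tz(t)\ge\ell_1+\dots+\ell_n$ for all $t$. Assume
also that, at a.e.\ time, $\one_S^T\dot z\ge0$ for every cut $S$ such that
\begin{equation}\label{eq:levels}
 z_i\le\ell_{|S|}\quad(i\in S),\qquad z_j\ge\ell_{|S|+1}\quad(j\in S^c).
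\end{equation}
Then $z(t)\ge\ell_1\one$ on $[0,T]$.
\end{lemma}

\begin{proof}
For all subsets $S\subseteq\mathcal V$ put
$F_S=\one_S^Tz-\sum_{k\le|S|}\ell_k$, and let $F=\min_SF_S$. Then $F$ is
absolutely continuous and $F(0)=0$. If $F(t)<0$, a minimizing set $S$ is neither
$\emptyset$ nor $\mathcal V$. Comparing it with $S\setminus\{i\}$ and
$S\cup\{j\}$ gives \eqref{eq:levels}. Since $\dot F=\dot F_S$ a.e.\ on
$\{F=F_S\}$, we get $\dot F\ge0$ a.e.\ on $\{F<0\}$. Hence $F\ge0$ throughout.
Taking $S=\{i\}$ gives the claim.
\end{proof}

Existence and uniqueness hold even for time-varying in/outflows.

\begin{proposition}\label{prop:wp}
Consider \eqref{eq:plant}, \eqref{eq:ctrl} with the barrier law or the contact
law, and an initial state $(x_0,\eta_0)\in D\times\R^m$. Let $d(t)$ be measurable
and locally bounded, and satisfy \eqref{eq:cut} a.e. Suppose that
$\one^Tx_0+\int_0^t\one^Td\in\{\one^Tx\mid x\in D\}$ for all $t\ge0$. Then a
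global solution exists. The functions $x,\eta$ are unique, and $\mu$ is unique
a.e.
\end{proposition}

\begin{proof}
It suffices to work on an arbitrary interval $[0,T]$.

\emph{Uniqueness.} Take two solutions, one marked by primes, and put
$s_i=\sign(p_i-p_i')$. For both laws, $x_i>x_i'$ implies $y_i>y_i'$ and
$\lambda_i\ge\lambda_i'$. Thus $s_i=\sign(x_i-x_i')$ where $x_i\ne x_i'$, while
$\dot x_i=\dot x_i'$ a.e.\ where $x_i=x_i'$. Consequently
\[
 \tfrac{d}{dt}|x-x'|_1=(B^Ts)^T(\mu-\mu')\quad\text{a.e.}
\]
Let $\tilde\mu=\sigma(-R(B^Tp'+\kappa\eta))$. If $(B^Ts)_e\neq0$, then
$(B^T(p-p'))_e$ has the same sign. Since $\sigma_e$ is nondecreasing,
$(B^Ts)^T(\mu-\tilde\mu)\le0$. Hence
\[
 \tfrac{d}{dt}|x-x'|_1\le2|\tilde\mu-\mu'|_1\le C|\eta-\eta'|_1,\qquad
 \tfrac{d}{dt}|\eta-\eta'|_1\le C|x-x'|_1 .
\]
Gronwall's inequality gives uniqueness of $(x,\eta)$. The flow is then determined
by \eqref{eq:ctrl} for the barrier law and by \eqref{eq:QP} for the contact law.

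\emph{Existence for the barrier law.} The right-hand side is locally Lipschitz in
the state, so a local solution exists. Since $X$ is compact, $y$, $\eta$ and $w$
have a priori bounds on $[0,T]$. Take $L$ from Lemma~\ref{lem:gap}. Choose
$\ell_n>0$ such that $x_0-a\ge\ell_n\one$ and the total storage is at least
$\one^Ta+n\ell_n$ on $[0,T]$. For $k=n-1,\dots,1$ choose
$\ell_k\in(0,\ell_{k+1})$ with
\[
 \max_i\beta_i(a_i+\ell_k)+L\le\min_j\beta_j(a_j+\ell_{k+1}).
\]
For $z=x-a$, condition \eqref{eq:levels} now produces the gap required in
Lemma~\ref{lem:gap}. So Lemma~\ref{lem:levels} gives $x\ge a+\ell_1\one$. The
same argument for $z=b-x$, with Lemma~\ref{lem:gap} applied to $S^c$, keeps $x$
away from the upper bounds. The solution stays in a compact subset of
$D\times\R^m$ and thus extends to $[0,T]$.

\emph{Existence for the contact law.} Use the penalty law \eqref{eq:pen}, and
mark its solution by a superscript $\eps$. As long as $x^\eps$ is within distance
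one of $X$, the signal $w^\eps$ has a bound on $[0,T]$ that is independent of
$\eps$. Take $L$ from Lemma~\ref{lem:gap} and put $\ell_k=-\eps L(n+1-k)$. For
$z=x^\eps-a$ and for $z=b-x^\eps$, condition \eqref{eq:levels} produces a gap $L$
in $\lambda^\eps$. Lemma~\ref{lem:levels} yields
\[
 |\lambda_i^\eps|\le nL,\qquad a_i-\eps nL\le x_i^\eps\le b_i+\eps nL .
\]
For small $\eps$ the distance one is therefore never reached. The solutions exist
on $[0,T]$ and are uniformly Lipschitz.

Along a sequence $\eps\to0$, the functions $(x^\eps,\eta^\eps,w^\eps)$ converge
uniformly to $(x,\eta,w)$, and $(\lambda^\eps,\mu^\eps)$ converge weakly in $L^2$
to bounded functions $(\lambda,\mu)$. Then $x\in X$, $\dot x=B\mu+d$, the
equation for $\eta$ holds, and $v^\eps$ converges weakly to $v=w-RB^T\lambda$.
For each $\theta>0$ we eventually have $\lambda_i^\eps\ge0$ on
$\{x_i\ge a_i+\theta\}$ and $\lambda_i^\eps\le0$ on $\{x_i\le b_i-\theta\}$. So
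$\lambda\in N(x)$ a.e., and \eqref{eq:orth} holds.

It remains to show $\mu=\sigma(v)$. The penalty law satisfies
\begin{equation}\label{eq:penwork}
 (\lambda^\eps)^T\dot x^\eps=\tfrac{d}{dt}\tfrac\eps2|\lambda^\eps|^2 .
\end{equation}
Using this, and then \eqref{eq:orth}, we obtain
\begin{align*}
 \int_0^T\langle v^\eps,\mu^\eps\rangle
 &=\int_0^T\big(\langle w^\eps,\mu^\eps\rangle+d^T\lambda^\eps\big)
   -\tfrac\eps2|\lambda^\eps(T)|^2\\
 &\longrightarrow\int_0^T\big(\langle w,\mu\rangle+d^T\lambda\big)
 =\int_0^T\langle v,\mu\rangle .
\end{align*}
By \eqref{eq:proj} and weak convergence,
\begin{equation}\label{eq:strong}
 \int_0^T\|\mu^\eps-\sigma(v)\|^2\le
 \int_0^T\langle\mu^\eps-\sigma(v),v^\eps-v\rangle\longrightarrow0 .
\end{equation}
Thus $\mu=\sigma(v)$, and $\mu^\eps\to\mu$ strongly in $L^2$.
\end{proof}

From now on $d$ is constant. When \eqref{eq:ipc} holds, define
\begin{equation}\label{eq:P}
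 P(v)=\sum_e\frac1{r_e}\int_{\bar\mu_e}^{v_e}\big(\sigma_e(s)-\bar\mu_e\big)\,ds
 =\langle v-\bar\mu,\sigma(v)-\bar\mu\rangle-\tfrac12\|\sigma(v)-\bar\mu\|^2 .
\end{equation}
This function is $C^1$ and convex. It is radially unbounded because
$\bar\mu\in\inte U$.

\begin{lemma}\label{lem:diss}
Assume \eqref{eq:ipc}. Along every global solution of \eqref{eq:plant},
\eqref{eq:ctrl}, with either law, the function
$\kappa H(x)+P(v)+\int_0^t\dot x^T\dot y$ is nonincreasing outside a null set of
times.
\end{lemma}

\begin{proof}
For the barrier law and the penalty law, $\lambda_i$ is a nondecreasing, locally
Lipschitz function of $x_i$, so $\dot x^T\dot\lambda\ge0$ a.e. Since
$\dot x=B(\mu-\bar\mu)$ and $\dot v=-RB^T(\dot p+\kappa y)$,
\begin{equation}\label{eq:diss}
 \tfrac{d}{dt}\big(\kappa H(x)+P(v)\big)
 =\kappa y^T\dot x-\dot x^T(\dot p+\kappa y)\le-\dot x^T\dot y .
\end{equation}
For the contact law, uniqueness allows us to use the approximations of the
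preceding proof. By \eqref{eq:P},
\[
 P(v^\eps)=\langle w^\eps-\bar\mu,\mu^\eps-\bar\mu\rangle
 -\tfrac12\|\mu^\eps-\bar\mu\|^2-(\lambda^\eps)^T\dot x^\eps .
\]
The same formula holds for $P(v)$, and there the last term is zero for every
choice of the multiplier. By \eqref{eq:penwork} and \eqref{eq:strong},
$P(v^\eps)\to P(v)$ in the sense of distributions. Also
$(\dot x^\eps)^T\dot y^\eps=(\dot x^\eps)^T\nabla^2H(x^\eps)\dot x^\eps$
converges to $\dot x^T\dot y$ in $L^1$. So the inequality in \eqref{eq:diss}
holds in the sense of distributions, which is the claim.
\end{proof}

We can now state the main result. For the contact law, limits and estimates of
$\mu(t)$ are understood outside a null set of times.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant} with constant balanced $d$, in closed loop with
\eqref{eq:ctrl} and either the barrier law or the contact law.
\begin{itemize}
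\item[(i)] If the cut condition holds, then every $(x_0,\eta_0)\in D\times\R^m$
gives a global solution, unique in $(x,\eta,\mu)$, with $x(t)\in D$ and
$\mu(t)\in U$. If it fails, no input with values in $U$ keeps any trajectory of
\eqref{eq:plant} in $X$ for all time.
\item[(ii)] If the strict cut condition holds, then each of these solutions
satisfies $x(t)\to x^*$ and $\mu(t)\to\mu^*$, where $x^*$ is given by
\eqref{eq:target} and
\[
 \mu^*=\arg\min\{\|f+\kappa R\eta_0\|\mid f\in U,\ Bf+d=0\}.
\]
If it fails and $\inte X$ contains an agreement state, then there is
$x_0\in\inte X$ from which no input with values in $U$ achieves $x(t)\to x^*$.
\item[(iii)] Assume the strict cut condition, $x^*\in D$, and $H_i''(x_i^*)>0$
for all $i$. Assume also that the edges with $\mu_e^-<\mu_e^*<\mu_e^+$ form a
weakly connected spanning subgraph. Then
$|x(t)-x^*|+|\mu(t)-\mu^*|\le Ce^{-\rho t}$, where $C,\rho>0$ may depend on the
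solution.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first claim is a case of Proposition~\ref{prop:wp}. If the cut condition
fails, some cut satisfies $\one_S^T\dot x\le c(S)+\one_S^Td<0$ for every input.
Then $x\ge a$ is violated in finite time.

(ii) \emph{Sufficiency.} Both $\eta$ and $\lambda$ may be unbounded, so we use
time averages in place of an invariance principle. We discard the null set of
times at which the closed-loop relations or Lemma~\ref{lem:diss} fail.

\emph{Step 1: the Lyapunov function.} Put $\xi(t)=\int_0^ty$, so that
$\eta=\eta_0+B^T\xi$. Then $v$ stays in the affine space
$-\kappa R\eta_0+\operatorname{im}(RB^T)$. Let $v^*=-R(B^Tq^*+\kappa\eta_0)$
minimize $P$ on this space. The first-order condition is
$B(\sigma(v^*)-\bar\mu)=0$, that is, $B\sigma(v^*)+d=0$. For $f\in U$ with
$Bf+d=0$, \eqref{eq:proj} gives
\[
 \langle-\kappa R\eta_0-\sigma(v^*),f-\sigma(v^*)\rangle
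 =\langle v^*-\sigma(v^*),f-\sigma(v^*)\rangle\le0 .
\]
Hence $\sigma(v^*)=\mu^*$. Define
\[
 q=p+\kappa\xi-q^*,\qquad Q=P(v)-P(v^*),\qquad
 \Gamma=\langle\mu-\mu^*,v-v^*\rangle .
\]
Then $v-v^*=-RB^Tq$ and $\dot x=B(\mu-\mu^*)$. Since
$\langle\mu^*-\bar\mu,v-v^*\rangle=0$, we have
$Q=\sum_er_e^{-1}\int_{v_e^*}^{v_e}(\sigma_e(s)-\mu_e^*)\,ds$. Each $\sigma_e$ is
nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{eq:QG}
 \tfrac12\|\mu-\mu^*\|^2\le Q\le\Gamma=-\dot x^Tq .
\end{equation}
Let
\[
 V=\kappa\big(H(x)-H(x^*)\big)+Q .
\]
Both summands are nonnegative, and $\dot x^T\dot y\ge0$. By
Lemma~\ref{lem:diss}, $V$ is bounded and decreases to a limit $V_\infty\ge0$, and
\begin{equation}\label{eq:tail}
 \int_t^\infty\dot x^T\dot y\le V(t).
\end{equation}
As $P$ is radially unbounded, $v$ and $B^Tq$ are bounded.

\emph{Step 2: $\Gamma$ has mean zero.} Since $0\le H_i''\le C$ on $[a_i,b_i]$, we
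have $|\dot y|^2\le C\dot x^T\dot y$, and so $\dot y\in L^2(0,\infty)$. The
oscillation of $y$ on $[t,t+1]$ therefore tends to zero. The map $\nabla H$ is
continuous and injective on the compact set $X$, so its inverse is uniformly
continuous. Hence
\[
 \omega(t):=\max_{t\le\tau\le t+1}|x(t+1)-x(\tau)|\longrightarrow0 .
\]
For the contact law let $\Phi=H$. For the barrier law let $\Phi$ be $H$ plus the
sum of primitives of the $\beta_i$. In both cases
$\frac{d}{dt}\Phi(x)=p^T\dot x$ a.e., by \eqref{eq:orth} or the chain rule.
Convexity and the definition of $N(x)$ give
\[
 \Delta(t,u):=\Phi(u)-\Phi(x(t))-p(t)^T(u-x(t))\ge0\qquad\text{for all }u\in D .
\]
Insert $q(\tau)=q(t)+(p(\tau)-p(t))+\kappa\int_t^\tau y$ into
$\Gamma=-\dot x^Tq$ and integrate:
\[
 \int_t^{t+1}\Gamma=-\big(x(t+1)-x(t)\big)^Tq(t)-\Delta\big(t,x(t+1)\big)
 -\kappa\int_t^{t+1}\big(x(t+1)-x(\tau)\big)^Ty(\tau)\,d\tau .
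\]
The first term is at most $C\omega(t)$ by \eqref{eq:poincare}, because $\one^Tx$
is constant. The second is nonpositive, and the third is at most $C\omega(t)$.
So $0\le\int_t^{t+1}\Gamma\le C\omega(t)$, by continuity for every $t$. Therefore
\begin{equation}\label{eq:mean}
 \frac1T\int_0^T\Gamma\longrightarrow0 .
\end{equation}

\emph{Step 3: $V_\infty=0$.} Fix $u\in D$ with $\one^Tu=\one^Tx_0$, and put
\begin{equation}\label{eq:Z}
 Z=\Phi(x)-\Phi(u)+(x-u)^T(\kappa\xi-q^*)=(x-u)^Tq-\Delta(t,u).
\end{equation}
The first expression shows that $Z$ is locally absolutely continuous. The second,
with \eqref{eq:poincare}, shows that $Z$ is bounded above. By convexity of $H$,
\[
 \dot Z=-\Gamma+\kappa(x-u)^Ty\ge-\Gamma+\kappa\big(H(x)-H(u)\big).
\]
Together with $Q\le\Gamma$ this gives
\begin{equation}\label{eq:key}
 V\le\dot Z+2\Gamma+\kappa\big(H(u)-H(x^*)\big).
\end{equation}
Averaging over $[0,T]$ and using \eqref{eq:mean}, we find
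$V_\infty\le\kappa(H(u)-H(x^*))$. Take $u=x^*+\theta(x_0-x^*)$, which lies in $D$
for $0<\theta\le1$, and let $\theta\to0$. Then $V_\infty=0$. So $\mu\to\mu^*$ by
\eqref{eq:QG}, and $H(x)\to H(x^*)$. Since $x^*$ is the unique minimizer on a
compact set containing the trajectory, $x\to x^*$.

\emph{Necessity.} If the strict cut condition fails, some cut has
$c(S)+\one_S^Td\le0$. Then $\one_S^Tx$ is nonincreasing for every input. Let
$\hat x\in\inte X$ be an agreement state, and obtain $x_0\in\inte X$ from it by
moving a small amount from a vertex of $S$ to a vertex of $S^c$. Then
$x^*=\hat x$, but $\one_S^Tx(t)\le\one_S^Tx_0<\one_S^Tx^*$ for all $t$.

(iii) All estimates below are for large $t$. Since $\mu\to\mu^*$, we have
$v_e-v_e^*=\mu_e-\mu_e^*$ on the edges where $\mu^*$ is unsaturated. These edges
connect all vertices, so $|B^Tq|\le C\|\mu-\mu^*\|$. By \eqref{eq:QG} and
\eqref{eq:poincare},
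\[
 |B^Tq|^2\le CQ,\qquad Q\le\Gamma\le C|\dot x|\,|B^Tq| .
\]
Hence $|B^Tq|\le C|\dot x|$. As $\nabla^2H$ is positive definite near $x^*$, it
follows that $\Gamma\le C|\dot x|^2\le C\dot x^T\dot y$.

Optimality of $x^*$ gives $\nabla H(x^*)^T(x-x^*)\ge0$, so $|x-x^*|^2\le CV$ by
Taylor's formula. Moreover $\Delta(t,x^*)\le C|x-x^*|^2$. For the barrier law
this holds because $\nabla\Phi$ is Lipschitz near $x^*\in D$. For the contact
law, every bound that is active at a point close to $x^*$ is active at $x^*$.
Thus $\lambda^T(x-x^*)=0$, and the estimate follows from $H\in C^2$.

Now take $u=x^*$ in \eqref{eq:Z}. These estimates give $|Z|\le CV$. Integrating
\eqref{eq:key} and using \eqref{eq:tail}, we obtain
\[
 I(t):=\int_t^\infty V\le CV(t)=-C\dot I(t)\quad\text{a.e.}
\]
So $I$ decays exponentially, and so does $V(t+1)\le I(t)$. Finally,
$|x-x^*|^2+|\mu-\mu^*|^2\le CV$.
\end{proof}

\begin{remark}
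For $\eta_0=0$, the limit $\mu^*$ is the admissible steady flow that minimizes
$\sum_ef_e^2/r_e$. If $x^*\in\inte X$, then $p$ converges and $v$ is bounded, so
$\eta$ is bounded. If $x^*$ is not an agreement state, then
$\dot\eta\to B^T\nabla H(x^*)\ne0$ and $\eta$ grows linearly, although the
storage and the flow converge. The controller \eqref{eq:ctrl2} avoids this
growth.
\end{remark}

\begin{theorem}\label{thm:general}
Let $d$ be constant and satisfy \eqref{eq:ipc}. Let $H_c\in C^1(\R^m)$ be such
that $H_c(\eta)+\bar\mu^T\eta$ is radially unbounded. Then \eqref{eq:plant},
\eqref{eq:ctrl2} has a global solution from every
$(x_0,\eta_0)\in X\times\R^m$. Along every global solution, $\eta$ is bounded,
$x(t)\to x^*$, and $B\nabla H_c(\eta(t))\to d$.
\end{theorem}

\begin{proof}
Put $g=-\nabla H_c(\eta)$ and $W=H(x)+H_c(\eta)+\bar\mu^T\eta$. We have
$RB^Tp=g-v$ and $R\dot\eta=g-\mu$. By \eqref{eq:orth},
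$\frac{d}{dt}H(x)=p^TB(\mu-\bar\mu)$. Hence, a.e.,
\begin{equation}\label{eq:W}
\begin{aligned}
 \dot W&=\langle g-v,\mu-\bar\mu\rangle+\langle\bar\mu-g,g-\mu\rangle\\
 &=-\|g-\mu\|^2-\langle v-\mu,\mu-\bar\mu\rangle
 \le-\|g-\mu\|^2-\delta|v-\mu| .
\end{aligned}
\end{equation}
Here $\delta>0$ exists because $\bar\mu\in\inte U$, and $v_e\ne\mu_e$ only if
$\mu_e$ is the flow bound that $v_e$ has passed.

\emph{Existence.} With the penalty law in place of $\lambda\in N(x)$, local
solutions exist by Peano's theorem. By \eqref{eq:penwork}, the computation
\eqref{eq:W} applies to $W+\frac\eps2|\lambda^\eps|^2$. So $\eta^\eps$ and
$w^\eps$ are bounded independently of $\eps$ while $x^\eps$ is within distance
one of $X$. The existence proof for the contact law in
Proposition~\ref{prop:wp} now applies on $[0,1]$. The new equation for $\eta$
passes to the limit because it is continuous in $\eta$ and affine in $\mu$.
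Concatenating solutions on unit intervals gives a global solution.

\emph{Convergence.} By \eqref{eq:W}, $\eta$ and $g$ are bounded,
$g-\mu\in L^2(0,\infty)$, and $v-\mu\in L^1(0,\infty)$. Therefore
$\int_t^{t+1}|B^Tp|\to0$. Convexity, $\lambda\in N(x)$ and \eqref{eq:poincare}
give
\[
 0\le H(x)-H(x^*)\le p^T(x-x^*)\le C|B^Tp| .
\]
The derivative $\dot x=(Bg+d)+B(\mu-g)$ is a bounded function plus an $L^2$
function, so $H(x(t))$ is uniformly continuous. It follows that
$H(x)\to H(x^*)$, and hence $x\to x^*$. Since $\eta$ is bounded and
$\dot\eta\in L^2$, the oscillation of $g$ on $[t,t+1]$ tends to zero. Thus
$x(t+1)-x(t)=Bg(t)+d+o(1)$, which gives $Bg+d\to0$.
\end{proof}

Under \eqref{eq:old} on a weakly connected graph we may take $\bar\mu=0$.
Theorem~\ref{thm:general} then covers every $H$, $R$, $H_c$ and initial state
admitted in \cite{WS}. In the same setting, Theorem~\ref{thm:main} with the
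contact law gives exponential convergence as soon as all $H_i''(x_i^*)$ are
positive.

\begin{exmp}[Hydraulic network continued]
In Example~\ref{ex:hyd} take the path $1\to2\to3$ with $A_i=1$, $h=(0,0,2)$,
$b=(3,3,1)$, $U=[-2,2]^2$ and $d=(1,0,-1)$. Then \eqref{eq:ipc} holds, and
$\mu^*=\bar\mu=(1,1)$. If the total volume is $11/2$, then
$x^*=(\frac52,\frac52,\frac12)$, and under either law all levels converge
exponentially to $5/2$. If the total volume is $2$, agreement is impossible and
$x^*=(1,1,0)$. Under either law the volume of the third tank tends to zero
without becoming negative, and its consumer is fully supplied at all times.
\end{exmp}

\section{CONCLUSIONS}\label{sec:concl}

A correction of the proportional term lets a distributed PI controller respect
storage and flow bounds under unknown, constant, balanced in/outflows. The cut
condition characterizes when the bounds can be kept. Its strict form gives
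convergence to the admissible state of least energy, and is necessary for this
when an interior agreement state exists.

Uniqueness, convergence of the flows and the exponential rate were proved for a
common integral time. We have not established them for the general controller
\eqref{eq:ctrl2}. For time-varying in/outflows we proved only existence,
uniqueness and constraint satisfaction.

\begin{thebibliography}{99}
\bibitem{WS} J. Wei and A. J. van der Schaft, ``Constrained proportional integral
control of dynamical distribution networks with state constraints,''
arXiv:1403.5198, 2014.
\bibitem{WS13} J. Wei and A. J. van der Schaft, ``Load balancing of dynamical
distribution networks with flow constraints and unknown in/outflows,''
\emph{Systems \& Control Letters}, vol. 62, pp. 1001--1008, 2013.
\bibitem{WSarb} J. Wei and A. J. van der Schaft, ``Stability of dynamical
distribution networks with arbitrary flow constraints and unknown in/outflows,''
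arXiv:1403.5447.
\bibitem{WSgraph} J. Wei and A. J. van der Schaft, ``A graphic condition for the
stability of dynamical distribution networks with flow constraints,''
arXiv:1403.5203, 2014.
\bibitem{Trip} S. Trip, T. Scholten and C. De Persis, ``Optimal regulation of
flow networks with transient constraints,'' \emph{Automatica}, vol. 104, 2019.
Numbering as in arXiv:1708.00728.
\bibitem{BMU} F. Blanchini, S. Miani and W. Ukovich, ``Control of
production-distribution systems with unknown inputs and system failures,''
\emph{IEEE Trans. Automatic Control}, vol. 45, pp. 1072--1081, 2000.
\bibitem{BB} M. Bari\'c and F. Borrelli, ``Distributed averaging with flow
constraints,'' in \emph{Proc. American Control Conference}, 2011.
\bibitem{Bauso} D. Bauso, F. Blanchini, L. Giarr\'e and R. Pesenti, ``The linear
saturated decentralized strategy for constrained flow control is asymptotically
optimal,'' \emph{Automatica}, vol. 49, pp. 2206--2212, 2013.
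\bibitem{CLS} G. Como, E. Lovisari and K. Savla, ``Throughput optimality and
overload behavior of dynamical flow networks under monotone distributed
routing,'' \emph{IEEE Trans. Control of Network Systems}, vol. 2, 2015;
arXiv:1308.1993.
\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte and P. Redont, ``A second-order
gradient-like dissipative dynamical system with Hessian-driven damping,''
\emph{J. Math. Pures Appl.}, vol. 81, pp. 747--779, 2002.
\bibitem{ABB} F. Alvarez, J. Bolte and O. Brahic, ``Hessian Riemannian gradient
flows in convex programming,'' \emph{SIAM J. Control and Optimization}, vol. 43,
pp. 477--501, 2004.
\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Hoffman} A. J. Hoffman, ``Some recent applications of the theory of
linear inequalities to extremal combinatorial analysis,'' in \emph{Proc. Sympos.
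Appl. Math.}, vol. 10, pp. 113--127, 1960.
\end{thebibliography}

\end{document}
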